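# THE SPECTRAL COST OF BEATING INDEPENDENT SAMPLING: NONREVERSIBLE STOCHASTIC MATRICES AND THE SIMULATION OF MARKOV RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be a positive probability measure on a finite set, with smallest weight $\mu_1$. Frigessi, Hwang and Younes showed that a reversible chain can at best multiply the worst-case variance of independent sampling by $1-2\mu_1$. Nonreversible chains can do much better, and we determine what this costs in speed of convergence. Let $v\in(0,1)$ be an attainable factor and put $L=(1-v)/\mu_1$. Among irreducible $\mu$-invariant chains with worst-case asymptotic variance at most $v$, the best absolute spectral gap is $(2\pi^2+o(1))\,v/L^2$ as $L\to\infty$, uniformly in $\mu$ and $v$. An explicit chain attains this value, and every asymptotically optimal sequence of chains contains an approximate rotation of period $L$. We also show that a single-site dynamics for a Markov random field which is as efficient as independent sampling for every observable must have a mixing time exponential in the number of sites.

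## 1. Introduction.

A dynamic Monte Carlo method is judged by how soon it approaches equilibrium and by how much its time averages fluctuate. Frigessi, Hwang and Younes (1992) pointed out that these two criteria may favor different chains. We compute the trade-off between them for chains that improve on independent sampling.

Let $S=\{1,\dots,N\}$, $N\ge2$, carry a probability measure $\mu$ with $0<\mu_1\le\dots\le\mu_N$. (We keep the letter $\pi$ for the number.) Let $\mathscr P_\mu$ be the set of irreducible stochastic matrices that leave $\mu$ invariant. For a chain $(X_k)$ with transition matrix $P\in\mathscr P_\mu$ and a real function $f$, put

$$v(f,P)=\lim_{n\to\infty}n\operatorname{var}\Big(\frac1n\sum_{k=0}^{n-1}f(X_k)\Big),\qquad V(P)=\max_{\operatorname{var}_\mu f=1}v(f,P).$$

Let $\rho(P)$ be the largest modulus of an eigenvalue of $P$ other than 1. We measure weak convergence by the relaxation time

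$$\tau(P)=\frac1{1-\rho(P)^2}\in[1,\infty].$$

Independent sampling has $V=\tau=1$.

Frigessi, Hwang and Younes (1992) proved that the minimum of $V$ over reversible matrices is $1-2\mu_1$. On a large space this gain is tiny. Neal (2024) and Neal and Rosenthal (2024) develop the reversible theory further. Without reversibility, the average-case problem was solved by Chen, Chen, Hwang and Pai (2012), and the worst-case problem by Huang, Liao, Chen and Hwang (2018), which is the work closest to ours. The minimum of $V$ over $\mathscr P_\mu$ equals

$$v_*=\frac{\mu_N-\mu_1}{\mu_N+\mu_1}$$

(see Remark 1). Thus a gain by a fixed factor is possible on arbitrarily large spaces.

These optimizations leave the speed of convergence unconstrained. The usual inequalities between the two criteria say that a large gap implies a small variance; see Chatterjee (2025) and Xu (2026) for the nonreversible case. We show that below the level of independent sampling, a small variance forces a small gap. Write a prescribed bound on $V$ as

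$$v=1-L\mu_1,$$

so that the reversible optimum is $L=2$. For every $\mu$ and every positive $v\in[v_*,1)$ with $L\ge2$, our main theorem gives

$$\inf\{\tau(P):P\in\mathscr P_\mu,\ V(P)\le v\}=\frac{L^2}{4\pi^2v}\Big(1+O\Big(\frac{\log L}{L}\Big)\Big),\tag{1}$$

with an absolute implied constant. For example, to halve every variance under the uniform measure on $N$ points, one needs a relaxation time of $(1+o(1))N^2/(8\pi^2)$, and this suffices.

The reversible bound comes from the single inequality $p_{11}\ge0$. We use $p^{(k)}_{11}\ge0$ for all $k$. It is easy to see from these inequalities that correlations must persist for about $L$ steps. The main work is to show that $P$, which need not be normal, has a nontrivial eigenvalue within about $2\pi/L$ of 1. The variance bound then forces that eigenvalue to within order $v/L^2$ of the unit circle. We combine the inequalities with Fejér weights, a device familiar from Turán's power sum method [Montgomery (1994)] and from the one-dimensional packing bound of Cohn and Elkies (2003).

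Section 2 proves (1) and a structure theorem for nearly optimal chains. It also treats mixing in total variation, and shows that chains close to independent sampling can asymptotically double the reversible gain, but no more. Section 3 bounds the entries of any matrix with $V\le1$ and applies the bound to Markov random fields.

## 2. Main results.

Let $H$ be the space of complex functions on $S$ with $\mu$-mean zero, with inner product $\langle f,g\rangle=\sum_s f(s)\overline{g(s)}\mu_s$. Adjoints, operator norms and spectra refer to $H$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.** *Let $0<v<1$ and $L=(1-v)/\mu_1$.*

(a) *Every $P\in\mathscr P_\mu$ with $V(P)\le v$ satisfies*

$$2\pi\sqrt{v\,\tau(P)}\ \ge\ L-C\log(L+2).$$

(b) *If $v\ge v_*$, there is an explicit $Q\in\mathscr P_\mu$, normal on $H$, such that $v(f,Q)=v\operatorname{var}_\mu f$ for every real $f$ and*

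$$2\pi\sqrt{v\,\tau(Q)}\ \le\ L+2\pi .$$

(c) *Consider a sequence of triples $(\mu,v,P)$ as in* (a), *with $L\to\infty$ and $2\pi\sqrt{v\tau(P)}/L\to1$. Then $P$ has an eigenvalue $\lambda$ with $L(\lambda-1)\to2\pi i$. If $\varphi$ is a corresponding unit eigenvector, its law under $\mu$ converges to the uniform law on the unit circle. For the stationary chain and $k=O(L)$,*

$$\mathbb E\big|\varphi(X_k)-e^{2\pi ik/L}\varphi(X_0)\big|^2\to0 .$$

The proof requires some notation and three lemmas. Define

$$U=P(I-P)^{-1},\qquad A=-\tfrac12(U+U^*),\qquad K=\tfrac12(U-U^*).$$

Let $R=\|U\|$ and let $r$ be the spectral radius of $U$. For real $f\in H$, the standard formula for the asymptotic variance reads

$$v(f,P)=2\langle(I-P)^{-1}f,f\rangle-\|f\|^2=\|f\|^2-2\langle Af,f\rangle.\tag{2}$$

Writing $V=V(P)$, we therefore have

$$\tfrac12(1-V)I\le A\le\tfrac12I.\tag{3}$$

If $P\varphi=\lambda\varphi$ with $\varphi\in H$ and $\|\varphi\|=1$, then

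$$\frac{1-|\lambda|^2}{|1-\lambda|^2}=1+2\operatorname{Re}\frac{\lambda}{1-\lambda}=1-2\langle A\varphi,\varphi\rangle\le V.\tag{4}$$

[A continuous-time form of this elementary inequality appears in Maekawa and Ito (2026).] For aperiodic $P$ it yields

$$r\le\sqrt{V\tau(P)}.\tag{5}$$

Let $\delta_s$ be the indicator of $s$, and put $e_s=\delta_s/\mu_s-\mathbf 1$ and $m_s=\langle Ae_s,e_s\rangle$. Then $\|e_s\|^2=1/\mu_s-1$, and $\langle g,e_s\rangle=g(s)$ for $g\in H$. Consequently

$$\langle P^ke_t,e_s\rangle=\frac{p^{(k)}_{st}}{\mu_t}-1,\qquad \operatorname{tr}M=\sum_s\mu_s\langle Me_s,e_s\rangle\tag{6}$$

for every operator $M$ on $H$. Note that $I-(1-x)P=(I-P)(I+xU)$. For aperiodic $P$ and complex $x$ with $|1-x|\le1$, we may thus define

$$B_{st}(x)=\langle U(I+xU)^{-1}e_t,e_s\rangle=\sum_{k\ge1}\Big(\frac{p^{(k)}_{st}}{\mu_t}-1\Big)(1-x)^{k-1},\tag{7}$$

and the series converges absolutely. For real $x\in(0,1]$,

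$$\frac1x+B_{st}(x)=\frac1{\mu_t}\sum_{k\ge1}p^{(k)}_{st}(1-x)^{k-1}.\tag{8}$$

*In Lemmas 1–3, $P\in\mathscr P_\mu$ is aperiodic and $V\le1$.* By (3), $0\le A\le\frac12I$, and so $\|Ae_s\|^2\le m_s/2$.

**LEMMA 1.** *For every state $s$, $\ \|Ue_s\|\le9(R+1)+5\sqrt{m_s}$.*

PROOF. Put $b=Ue_s$ and $a=Ae_s$, so that $U^*e_s=-b-2a$. The right side of (8) is nonincreasing in $x$. Differentiating with $t=s$ gives

$$\big\langle(I+xU)^{-2}b,\ b+2a\big\rangle=B_{ss}'(x)\le x^{-2}.$$

Take $x=1/(6(R+1))$. The Neumann series shows that $\|(I+xU)^{-2}-I\|\le(6/5)^2-1<1/2$. Hence

$$\tfrac12\|b\|^2\le x^{-2}+3\|a\|\,\|b\|,$$

and $\|b\|\le\sqrt2/x+6\|a\|\le9(R+1)+5\sqrt{m_s}$. □

**LEMMA 2.** *For every state $s$,*

$$m_s+\|Ue_s\|+\|U^*e_s\|\le C(R+1),\tag{9}$$

$$\frac{1-V}{\mu_s}\le2\pi R+C\log(R+2).\tag{10}$$

PROOF. Write $e=e_s$, $m=m_s$ and $B=B_{ss}$. Let $0<h\le1/(R+1)$, and let $\nu$ be the probability measure on $[-h,h]$ with density $(1-|\theta|/h)/h$. Its Fourier coefficients

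$$\hat\nu(j)=\Big(\frac{\sin(jh/2)}{jh/2}\Big)^2,\qquad\hat\nu(0)=1,$$

are nonnegative. Evaluating the Fourier series of the density at 0 gives $\sum_{j\in\mathbb Z}\hat\nu(j)=2\pi/h$. Set $x=1-e^{i\theta}$. Every coefficient in (7) is at least $-1$, so

$$\int\operatorname{Re}B(x)\,d\nu\ \ge\ -\sum_{j\ge0}\hat\nu(j)=-\frac\pi h-\frac12.\tag{11}$$

Put $y=(I+xU)^{-1}e$ and $w=xUy=e-y$. Then $B(x)=\langle Uy,y+xUy\rangle$. Since $\operatorname{Re}x=|x|^2/2$,

$$\operatorname{Re}B(x)=-\langle Ay,y\rangle+\tfrac12\|w\|^2.\tag{12}$$

Let $\beta=h\|Ue\|$, $\ell=1+\log(1/h)$ and $t=|\theta|/h$. We have $w=x(I+xU)^{-1}Ue$, $|x|\le|\theta|$ and $hR\le1-h$. Therefore

$$\|w\|\le\frac{\beta t}{1-t+th}.$$

Under $\nu$, the variable $t$ has density $2(1-t)$ on $[0,1]$. As $1-t+th\ge\max(1-t,h)$, we get

$$\int\|w\|\,d\nu\le\beta,\qquad\int\|w\|^2d\nu\le2\beta^2\int_0^1\frac{dt}{\max(1-t,h)}=2\beta^2\ell.\tag{13}$$

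Together, (11)–(13) give

$$\int\langle Ay,y\rangle\,d\nu\le\frac\pi h+\frac12+\beta^2\ell.\tag{14}$$

We apply (14) with two values of $h$. First take $h=1/(100(R+1))$. Since $A\ge0$ and $y=e-w$,

$$\langle Ay,y\rangle\ge m-2\|Ae\|\,\|w\|\ge m-\sqrt{2m}\,\|w\|.$$

The left side of (14) is thus at least $m-\sqrt{2m}\,\beta\ge m/2-\beta^2$, whence

$$m\le2\pi/h+1+4\ell\beta^2 .$$

Lemma 1 gives $\beta^2\le1+50h^2m$. Also $200h^2\ell\le1/2$, because $h\le1/100$. It follows that $m\le4\pi/h+2+8\ell\le C(R+1)$. Lemma 1 and the identity $U^*e=-Ue-2Ae$ now give (9).

Next take $h=1/(R+1)$, so that $\beta\le C$ by (9). Since $e$ is real, $\langle Ue,e\rangle=-m$, and

$$\langle w,e\rangle=x\langle U(e-w),e\rangle=-xm-x\langle w,U^*e\rangle .$$

By (9), $|\langle w,e\rangle|\le C(1+\|w\|)$. Then (3) yields

$$\langle Ay,y\rangle\ge\tfrac12(1-V)\|e-w\|^2\ge\tfrac12(1-V)\Big(\frac1{\mu_s}-1\Big)-C(1+\|w\|).$$

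Integrating and using (13) and (14) proves (10). □

Inequality (10) involves the norm of $U$, whereas (5) controls only its spectral radius. The next lemma connects the two with no loss depending on the dimension.

**LEMMA 3.** $R\le r+C$.

PROOF. Let $\kappa=\|K\|$. As $U=K-A$, we have $|\kappa-R|\le1/2$, and we may assume $\kappa\ge1$. By (6) and (9),

$$\operatorname{tr}K^*K=\sum_s\mu_s\|Ke_s\|^2\le C\kappa^2 .$$

Hence there is an absolute integer $J$ such that the skew-adjoint operator $K$ has at most $J$ eigenvalues of modulus at least $\kappa/2$. We may also assume $\kappa\ge2J$.

We now use the argument of Bauer and Fike (1960). Let $\Omega$ be the union of the closed discs of radius $1/2$ centered at the eigenvalues of $K$. For $z\notin\Omega$, normality gives $\|(z-K)^{-1}\|<2$. So $\Omega$ contains the spectrum of $K-tA$ for all $t\in[0,1]$. By continuity of eigenvalues, each component of $\Omega$ contains an eigenvalue of $U$.

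Take the component containing an eigenvalue of $K$ of modulus $\kappa$. Its centers lie on the imaginary axis, and consecutive centers are at distance at most 1. If there were more than $J$ of them, the first $J+1$ would have modulus at least $\kappa-J\ge\kappa/2$, which is impossible. Every point of this component therefore has modulus at least $\kappa-J$, and $r\ge\kappa-J$. □

PROOF OF THEOREM 1. (a) If $P$ is periodic, then $\tau(P)=\infty$. Otherwise, (10) with $s=1$ and Lemma 3 give $L\le2\pi r+C\log(r+2)$. Considering the cases $r\ge L$ and $r<L$ separately, and using (5), we obtain

$$L-C\log(L+2)\le2\pi r\le2\pi\sqrt{v\tau(P)}.\tag{15}$$

(b) Arrange the states on a cycle, with indices modulo $N$, and put

$$\alpha_s=\frac{2L\mu_s}{1+v+L\mu_s},\qquad\sigma_s=\frac{L\mu_s-(1-v)}{1+v+L\mu_s}.$$

We have $L\mu_s\ge1-v$, and the condition $v\ge v_*$ is equivalent to $L\mu_N\le1+v$. Thus $0<\alpha_s\le1$ and $0\le\sigma_s<1$.

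One step of $Q$ from $s$ is as follows. With probability $\sigma_s$, stay at $s$. Otherwise examine $s+1,s+2,\dots$ in turn, going around the cycle as often as needed, and stop at each examined state $t$ with probability $\alpha_t$. Since $q_{s,s+1}>0$, the matrix $Q$ is irreducible.

Let $g$ be real and $f=(I-Q)g$. Let $\gamma_s$ be the expected value of $g$ at the end of a search that examines $s$ first. Then

$$\gamma_s=\alpha_sg(s)+(1-\alpha_s)\gamma_{s+1},\qquad f(s)=(1-\sigma_s)\big(g(s)-\gamma_{s+1}\big).$$

Using $\alpha_s=L\mu_s(1-\sigma_s)$ and $2/(1-\sigma_s)=1+v+L\mu_s$, we find

$$\gamma_s-\gamma_{s+1}=L\mu_sf(s),\qquad 2g(s)-f(s)=vf(s)+\gamma_s+\gamma_{s+1}.\tag{16}$$

Summing the first identity shows that $(I-Q)g$ always has mean zero. So $\mu$ is invariant.

Now take $g\in H$, and define $U,A,K$ from $Q$. As $Uf=g-f$, the second identity says that

$$Uf=-\tfrac12(1-v)f+Tf,\qquad (Tf)(s)=\tfrac12(\gamma_s+\gamma_{s+1}).$$

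By the first identity, $\langle Tf,f\rangle=(2L)^{-1}\sum_s(\gamma_s^2-\gamma_{s+1}^2)=0$ for all real $f\in H$. Hence $K=T$ and $A=\frac12(1-v)I$. It follows that $U$ and $Q$ are normal, and (2) gives $v(f,Q)=v\operatorname{var}_\mu f$.

To bound $K$, cut a circle of length 1 into consecutive arcs of lengths $\mu_1,\dots,\mu_N$. Let $\Gamma$ be the continuous function that passes linearly from $\gamma_s$ to $\gamma_{s+1}$ along the $s$th arc. On that arc its slope is $-Lf(s)$ and its average is $(Kf)(s)$. In particular $\int\Gamma=0$, because $Kf\in H$. The inequalities of Jensen and Wirtinger give

$$\|Kf\|^2\le\int\Gamma^2\le\frac1{4\pi^2}\int(\Gamma')^2=\frac{L^2}{4\pi^2}\|f\|^2 .$$

Finally, (4) is an equality for every eigenvalue of $Q$, and $(I-Q)^{-1}=\frac12(1+v)I+K$. Therefore

$$v\tau(Q)=\max_\lambda|1-\lambda|^{-2}=\tfrac14(1+v)^2+\|K\|^2\le1+\frac{L^2}{4\pi^2},\tag{17}$$

which proves (b).

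(c) By (15) and Lemma 3, $r\sim R\sim L/(2\pi)$. Choose an eigenvalue $u=\lambda/(1-\lambda)$ of $U$ with $|u|=r$ and $\operatorname{Im}u\ge0$. By (3), $|\operatorname{Re}u|\le1/2$, so

$$L(\lambda-1)=-\frac L{1+u}\to2\pi i .$$

Write $\lambda=|\lambda|e^{i\vartheta}$ with $\vartheta\sim2\pi/L$. By (4), $1-|\lambda|=O(L^{-2})$. In stationarity,

$$\mathbb E\big|\varphi(X_k)-e^{ik\vartheta}\varphi(X_0)\big|^2=2-2|\lambda|^k=O(k/L^2).\tag{18}$$

This proves the last assertion of (c).

To find the law of $\varphi$, let $F:\mathbb C\to\mathbb R$ be 1-Lipschitz, and let $\bar F(z)$ be its average over the circle of radius $|z|$ about 0. Put $n=\lfloor L^{3/2}\rfloor$ and $Y=n^{-1}\sum_{k<n}F(\varphi(X_k))$. We approximate $Y$ in two ways. Comparison with an integral gives

$$\Big|\frac1n\sum_{k<n}F(e^{ik\vartheta}z)-\bar F(z)\Big|\le|z|\Big(\vartheta+\frac{4\pi}{n\vartheta}\Big).$$

With (18), this shows that $Y-\bar F(\varphi(X_0))\to0$ in $L^2$.

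On the other hand, let $f=F\circ\varphi-\mu(F\circ\varphi)$ and $g=(I-P)^{-1}f$. Then $\|f\|\le1$, $\|g\|\le R+1$, and

$$\sum_{k<n}f(X_k)=g(X_0)-g(X_n)+\sum_{k<n}\big(g(X_{k+1})-Pg(X_k)\big).$$

The terms of the last sum are orthogonal, each with variance $\|g\|^2-\|Pg\|^2=v(f,P)\le1$. Hence $Y-\mu(F\circ\varphi)\to0$ in $L^2$.

We conclude that $\|\bar F\circ\varphi-\mu(F\circ\varphi)\|\to0$. The choice $F(z)=|z|$ shows that $|\varphi|\to1$ in $L^2(\mu)$. For general $F$ it then follows that $\mu(F\circ\varphi)\to\bar F(1)$, as required. □

**REMARK 1.** Part (b) covers every attainable $v\in(0,1)$. For completeness, here is a proof that $V(P)\ge v_*$. Let $g(s)$ be the probability of reaching 1 before $N$ from $s$, with $g(1)=1$ and $g(N)=0$. The function $f=(I-P)g$ has mean zero and vanishes outside $\{1,N\}$. So $f=a(\delta_1/\mu_1-\delta_N/\mu_N)$, where $0<a=\mu_1f(1)\le\mu_1$. By (2),

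$$\frac{v(f,P)}{\|f\|^2}=\frac{2}{a(1/\mu_1+1/\mu_N)}-1\ge v_* .$$

At $v=v_*$, the matrix $Q$ solves the problem of Huang, Liao, Chen and Hwang (2018), and it may coincide with their solution. We claim no novelty for the minimization of $V$ alone.

**REMARK 2.** For nonuniform $\mu$ and $v=v_*$, we have $L=2/(\mu_1+\mu_N)$. Thus, as $\mu_N\to0$, the best gap $1-\rho$ among the minimizers of $V$ is asymptotic to $\frac12\pi^2(\mu_N^2-\mu_1^2)$.

**REMARK 3.** We do not know whether the logarithm in (a) can be replaced by a constant. For a sampler with auxiliary variables, (a) applies only if the variance bound holds for all functions on the enlarged space.

We next pass to total variation. Let $t_{\rm mix}(P)$ be the least $n$ such that $d(n)=\max_s\|P^n(s,\cdot)-\mu\|_{TV}\le1/4$. The usual spectral upper bound loses a factor $\log(1/\mu_1)$, but that loss can be avoided here.

**COROLLARY 1.** *There is an absolute constant $L_0$ such that, for every positive $v\in[v_*,1)$ with $L\ge L_0$,*

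$$c\,\frac{L^2}v\le\inf\{t_{\rm mix}(P):P\in\mathscr P_\mu,\ V(P)\le v\}\le C\,\frac{L^2}v .$$

PROOF. Evaluating an eigenvector at a point where its modulus is largest gives the standard bound $\rho^n\le2d(n)$. At $n=t_{\rm mix}$, therefore, $1-n/\tau\le\rho^{2n}\le1/4$. Thus

$$t_{\rm mix}(P)\ge\tfrac34\tau(P),\tag{19}$$

and Theorem 1(a) gives the lower bound.

For the upper bound, take $P=Q$. The Cauchy–Schwarz inequality and normality give

$$4\|Q^n(s,\cdot)-\mu\|_{TV}^2\le\|(Q^*)^ne_s\|^2=\|Q^{n-1}(I-Q)Ue_s\|^2 .$$

By (9) and equality in (4), this is at most

$$\frac{C(R+1)^2}{v}\,\max_\lambda|\lambda|^{2n-2}(1-|\lambda|^2).$$

For $n\ge\tau$, the function $t^{n-1}(1-t)$ is nondecreasing on $[0,\rho^2]$, so the maximum is $\rho^{2n-2}/\tau$. By (17), $(R+1)^2\le Cv\tau$. Hence $d(n)^2\le Ce^{-(n-1)/\tau}$ and $t_{\rm mix}(Q)\le C\tau(Q)$. □

Theorem 1 concerns large $L$. At the other extreme, one can ask how much is gained by a chain that almost reaches equilibrium in one step. The reversible constant 2 is then replaced by 4.

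**PROPOSITION 1.** *If $P\in\mathscr P_\mu$ and $\|P\|\le\varepsilon<1/16$ on $H$, then*

$$V(P)\ge1-\frac{4\mu_1}{1-4\sqrt\varepsilon}.$$

*For uniform $\mu$ and prime $N\equiv3\pmod4$, there is a $P\in\mathscr P_\mu$ with $\|P\|=\sqrt{N+1}/(N-1)$ and $V(P)=1-4/(N+1)$.*

PROOF. We may assume $V\le1$. The operator

$$G=(I-P)^*A(I-P)=P^*P-\tfrac12(P+P^*)$$

is nonnegative and has norm at most $2\varepsilon$. Put $e=e_1$, $z=\|Pe\|^2$ and $c_k=\langle P^ke,e\rangle\ge-1$. By (3),

$$z-c_1=\langle Ge,e\rangle\ge\tfrac12(1-V)\big(\|e\|^2-2c_1+z\big).$$

Rearranging and using $c_1\ge-1$ gives $(1-V)/\mu_1\le(1+V)(z+1)\le2(z+1)$.

Also $\|Ge\|^2\le2\varepsilon(z+1)$ and $P^*e=-Pe+2P^*Pe-2Ge$. Hence

$$-1\le c_2=\langle Pe,P^*e\rangle\le-z+\big(2\varepsilon+2\sqrt{2\varepsilon}\big)(z+1)\le-z+4\sqrt\varepsilon\,(z+1).$$

So $z+1\le2/(1-4\sqrt\varepsilon)$, which proves the bound.

For the example, take the walk on the Paley tournament, which adds a uniformly chosen nonzero square modulo $N$. Its matrix is circulant, hence normal. By the quadratic Gauss sum, its eigenvalues on $H$ are $(-1\pm i\sqrt N)/(N-1)$. For each of them, the ratio in (4) equals $(N-3)/(N+1)$. □

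## 3. Markov random field simulation.

Let $S=S_0^D$, where $D$ is a finite set of sites and $|S_0|=q\ge2$. Let $\mu$ be a positive Gibbs measure on $S$. Call $P$ a *single-site dynamics* if each transition changes at most one site. The choice of that site may depend on the entire configuration, and reversibility is not required.

The modified Gibbs sampler of Frigessi, Hwang and Younes (1992) improves on independent sampling within each conditional distribution. One may ask whether some local dynamics can match independent sampling from $\mu$ itself and still converge quickly. Theorem 1 does not decide this, since $V\le1$ corresponds to $L=0$. The answer follows from the next theorem, which holds on any finite set.

**THEOREM 2.** *If $P\in\mathscr P_\mu$ and $V(P)\le1$, then*

$$p_{st}\le C\sqrt{\tau(P)}\;\mu_t\qquad\text{for all }s,t.$$

*In particular, if each column of $P$ has at most $d$ nonzero entries, then $\tau(P)\ge c(N/d)^2$.*

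PROOF. We may assume that $P$ is aperiodic. Take $x=1/(2(R+1))$. Applying (8) to both $(s,t)$ and $(t,s)$ gives

$$\frac{p_{st}}{\mu_t}\le\frac2x+B_{st}(x)+B_{ts}(x).$$

Moreover,

$$B_{st}(x)=\langle Ue_t,e_s\rangle-x\big\langle(I+xU)^{-1}Ue_t,\ U^*e_s\big\rangle .$$

Since $\|(I+xU)^{-1}\|\le2$, the last term has modulus at most $C(R+1)$ by (9). The same holds with $s$ and $t$ exchanged. The two remaining terms satisfy

$$\langle Ue_t,e_s\rangle+\langle Ue_s,e_t\rangle=-2\langle Ae_t,e_s\rangle\le2\sqrt{m_sm_t}\le C(R+1).$$

Thus $p_{st}/\mu_t\le C(R+1)$. By Lemma 3 and (5), $R+1\le C\sqrt{\tau(P)}$. Summing over the nonzero entries of $P$ gives $N\le Cd\sqrt{\tau(P)}$. □

**COROLLARY 2.** *For every positive $\mu$ on $S_0^D$, a single-site dynamics $P\in\mathscr P_\mu$ with $V(P)\le1$ satisfies*

$$t_{\rm mix}(P)\ \ge\ \tfrac34\tau(P)\ \ge\ \frac{c\,q^{2|D|}}{\big(1+(q-1)|D|\big)^2}.$$

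PROOF. Apply Theorem 2 with $d=1+(q-1)|D|$, and then (19). □

**REMARK 4.** The exponential rate in Corollary 2 is attained for constant energy. Let $Z$ be the permutation matrix of a cyclic Gray code on $S$. Then $P=(I+Z)/2$ is a single-site dynamics with $V(P)=1$ and $\tau(P)=1/\sin^2(\pi q^{-|D|})$.

The square root in Theorem 2 is also sharp. For uniform $\mu$ and $1/2\le v\le1-1/N$, the matrix $Q$ has $q_{s,s+1}\ge L/N$ and $\sqrt{\tau(Q)}\le CL$.

**REMARK 5.** The threshold 1 in Theorem 2 cannot be raised. For any $v>1$ there are arbitrarily large regular graphs of fixed degree whose simple random walks have $\rho\le(v-1)/(v+1)$ [Lubotzky, Phillips and Sarnak (1988)]. These walks have $V\le v$ and bounded relaxation time. At the same degree, $V\le1$ forces a relaxation time of order at least $N^2$.

**REMARK 6.** Theorem 2 also applies when one step is a complete sweep or a cluster move. If $V(P)\le1$, it bounds the relative entropy of every row:

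$$\sum_tp_{st}\log\frac{p_{st}}{\mu_t}\le\tfrac12\log\tau(P)+C .$$

Hence, if consecutive configurations of the stationary chain have mutual information proportional to $|D|$, then either some observable is estimated worse than by independent sampling, or the relaxation time is exponential in $|D|$.

## REFERENCES

BAUER, F. L. and FIKE, C. T. (1960). Norms and exclusion theorems. *Numer. Math.* **2** 137–141.

CHATTERJEE, S. (2025). Spectral gap of nonreversible Markov chains. arXiv:2310.10876.

CHEN, T.-L., CHEN, W.-K., HWANG, C.-R. and PAI, H.-M. (2012). On the optimal transition matrix for Markov chain Monte Carlo sampling. *SIAM J. Control Optim.* **50** 2743–2762.

COHN, H. and ELKIES, N. (2003). New upper bounds on sphere packings I. *Ann. of Math.* **157** 689–714.

FRIGESSI, A., HWANG, C.-R. and YOUNES, L. (1992). Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the simulation of Markov random fields. *Ann. Appl. Probab.* **2** 610–628.

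HUANG, L.-J., LIAO, Y.-T., CHEN, T.-L. and HWANG, C.-R. (2018). Optimal variance reduction for Markov chain Monte Carlo. *SIAM J. Control Optim.* **56** 2977–2996.

LUBOTZKY, A., PHILLIPS, R. and SARNAK, P. (1988). Ramanujan graphs. *Combinatorica* **8** 261–277.

MAEKAWA, Y. and ITO, S. (2026). Thermodynamic bounds on acceleration of self-averaging in Markov jump processes. arXiv:2612.44216.

MONTGOMERY, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis.* Amer. Math. Soc., Providence, RI.

NEAL, R. M. (2024). Modifying Gibbs sampling to avoid self transitions. arXiv:2403.18054.

NEAL, R. M. and ROSENTHAL, J. S. (2024). Efficiency of reversible MCMC methods: Elementary derivations and applications to composite methods. arXiv:2305.18268.

XU, R. (2026). Singular-value gap of nonreversible Markov processes. arXiv:2606.01683.
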